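\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newcommand{\op}[1]{\lVert#1\rVert_2}
\newcommand{\fn}[1]{\lVert#1\rVert_F}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\offd}{offd}
\DeclareMathOperator{\dist}{dist}
\let\hat\widehat
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Beyond the aspect ratio: single sample rates of convergence for the Bigraphical and tensor graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
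The Bigraphical Lasso and its multiway extension, the TeraLasso, estimate a precision matrix that is a Kronecker sum of sparse factors. Zhou and Greenewald bounded their operator norm error in terms of the total number of edges and the aspect ratio of the data. For a single data matrix that bound does not tend to zero, however sparse the factors are. We prove a higher integrability estimate for the same estimator. It replaces the square root of the edge count by a quantity of the form $(\sum_i\deg(i)^{1+\gamma})^{1/(2+\gamma)}$, where $\gamma>0$ depends only on the condition number and, logarithmically, on the matrix $\ell_1$ norm. No irrepresentability, minimum signal strength or exact sparsity is assumed. Consequently, for well-conditioned models, one subgaussian $d\times d$ matrix gives operator norm consistency on all factor graphs of degree up to $\exp(c\sqrt{\log d})$, and up to $d^c$ if the $\ell_1$ norm is bounded. We also obtain the minimax Frobenius rate, including its logarithmic factor, in a form where the condition number is replaced by a smaller marginal quantity. This covers a single sample of the three-dimensional massless free field.
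\end{abstract}

\section{Introduction}
Arrays indexed by space, time and experimental condition are usually dependent along every axis, and often only one array is observed. Estimation must then rely on repetition inside the array. The Bigraphical Lasso \cite{KLLZ} obtains such repetition by modeling the dependence graph as a Cartesian product, so that the precision matrix is a Kronecker sum. The TeraLasso \cite{GZH} extends it to tensors of any order.

Suppose we observe $n$ tensors of size $d_1\times\dots\times d_L$, where $L\ge2$ and $d_k\ge 2$. Put
\[
p=\prod_kd_k,\qquad m_k=p/d_k,\qquad d_+=\sum_kd_k,\qquad d_{\max}=\max_kd_k,\qquad m_{\min}=p/d_{\max}.
\]
Let the precision matrix $\Omega_0$ have condition number $\kappa$, let its $k$th factor have at most $s_k$ nonzero off-diagonal entries, and put $s=\sum_km_ks_k$. The best general guarantee we know for the TeraLasso estimator $\hat\Omega$ is due to Zhou and Greenewald \cite[Theorem 2.4]{ZG}. If
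\begin{equation}\label{eq:oldn}
nm_{\min}^2\ge CL\kappa^4(s\log p+Lp),
\end{equation}
then with high probability
\begin{equation}\label{eq:old}
\frac{\fn{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C\kappa\sqrt{\frac{s\log p+Lp}{nm_{\min}}},\qquad
\frac{\op{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C\kappa\sqrt{\frac{L(s\log p+Lp)}{nm_{\min}^2}}.
\end{equation}
For $n=1$ the second bound is at least the square root of the aspect ratio $d_{\max}/m_{\min}$, which is at least one for a matrix. Moreover, if $L=2$ and the factor graphs are connected, \eqref{eq:oldn} requires $n\ge c\log p$. Thus \eqref{eq:old} leaves open whether the Bigraphical Lasso is consistent from one matrix.

\subsection{Contributions}
We keep the estimator and the subgaussian model of \cite{ZG}.
\begin{itemize}
\item Theorem~\ref{thm:main} contains \eqref{eq:old}. For fixed $L$ and $\kappa$ and arbitrary graphs of bounded degree, it improves both the operator norm rate and the sample size condition by a power of $d_{\max}$. With a bounded matrix $\ell_1$ norm the gain persists for polynomially growing degrees, and for approximately sparse factors with no zero entries. This answers the question above (Corollary~\ref{cor:one}).
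\item Theorem~\ref{thm:ill} replaces $\kappa$ by a marginal quantity and $\log p$ by the optimal logarithm. It applies to lattice Laplacians, whose condition numbers grow polynomially.
\item Lower bounds show that, for fixed $L$ and $\kappa$, the Frobenius rate of Theorem~\ref{thm:ill} is minimax, as is our operator norm rate on graphs of polynomial growth.
\end{itemize}

\subsection{Definitions and notations}
We write $\op{\cdot}$, $\fn{\cdot}$, $\|\cdot\|_\infty$ and $\|\cdot\|_{\max}$ for the operator norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. Let $\ip{B,H}=\tr(B^TH)$ and $\offd(B)=B-\diag(B)$. The \emph{lift} of $H\in\R^{d_k\times d_k}$ and the mode-$k$ \emph{marginal} $B^{(k)}\in\R^{d_k\times d_k}$ of $B\in\R^{p\times p}$ are defined by
\[
H^{[k]}=I_{d_1\cdots d_{k-1}}\otimes H\otimes I_{d_{k+1}\cdots d_L},\qquad
\ip{B,H^{[k]}}=m_k\ip{B^{(k)},H}\quad\text{for all }H.
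\]
Let $\K$ be the space of Kronecker sums $\sum_kH_k^{[k]}$ with symmetric $H_k$. Such a sum determines each $\offd(H_k)$. Let $\mathcal D$ be the subspace of diagonal matrices in $\K$, and $\Pi$ the orthogonal projection onto $\mathcal D$.

\subsection{The model and the method}
The vectorized observations $x_1,\dots,x_n$ are independent copies of $\Sigma_0^{1/2}z$. The coordinates of $z$ are independent, with mean zero, variance one and $\psi_2$ norm at most $C_0$. We assume $\Omega_0=\Sigma_0^{-1}=\sum_k\Psi_k^{[k]}\in\K$. The $k$th factor graph joins $i\ne j$ when $\Psi_{k,ij}\ne0$. With $\hat S=n^{-1}\sum_lx_lx_l^T$, the estimator $\hat\Omega$ minimizes
\[
Q(\Omega)=-\log\det\Omega+\ip{\hat S,\Omega}+\sum_km_k\rho_k\sum_{i\ne j}|H_{k,ij}|
\]
over positive definite $\Omega=\sum_kH_k^{[k]}\in\K$. Existence and uniqueness of $\hat\Omega$ are part of each conclusion below. We put
\[
W=\hat S-\Sigma_0,\qquad \lambda_k=\op{\Omega_0}\,\rho_k .
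\]
The positive constants $c,C,C_1$ and the sufficiently large constant $A$ depend only on $C_0$.

\noindent{\bf Organization.} Section~\ref{sec:theory} states the results. Section~\ref{sec:new} presents the new inequalities, and Section~\ref{sec:lemmas} proves them. The main theorem is proved in Section~\ref{sec:main} and the other results in Section~\ref{sec:rest}.

\section{Theory}\label{sec:theory}
\subsection{The projection perspective}
The following is a form of the orthogonal decomposition in \cite{GZH}.

\begin{lemma}[Projection lemma]\label{lem:proj}
Every $\Delta\in\K$ is a sum $\sum_k\Delta_k^{[k]}$ of mutually orthogonal lifts of symmetric matrices, and
\begin{equation}\label{eq:convert}
\op\Delta\le\sum_k\op{\Delta_k}\le\sqrt{d_+/p}\,\fn\Delta .
\end{equation}
Moreover, $\op{\Pi W}\le2\sum_k\|W^{(k)}\|_{\max}$ and $\fn{\Pi W}^2\le\sum_km_k\fn{\diag W^{(k)}}^2$.
\end{lemma}
\begin{proof}
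Move multiples of the identity into $\Delta_1$ so that $\tr\Delta_k=0$ for $k\ge2$. The lifts are then orthogonal, and $\fn\Delta^2=\sum_km_k\fn{\Delta_k}^2$. Cauchy--Schwarz and $\sum_k1/m_k=d_+/p$ give \eqref{eq:convert}. The space $\mathcal D$ is the orthogonal sum of $\R I$ and the $L$ spaces of lifted traceless diagonal matrices. Since $\tr W^{(k)}/d_k=\tr W/p$ for every $k$, we get $\Pi W=\sum_k(\diag W^{(k)})^{[k]}-(L-1)(\tr W/p)I$. The last two claims follow from this formula and $\fn{\Pi W}^2=\ip{W,\Pi W}$.
\end{proof}

\noindent{\bf Discussion.} The operator norm bound in \eqref{eq:old} comes from an inequality like \eqref{eq:convert}. This is tight only if one direction in some mode carries a constant share of the whole error. We show that, for moderate degrees, the optimality conditions rule this out.

\subsection{The main results}
We use the following assumption.
\begin{itemize}
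\item[(A1)] $nm_{\min}\ge\log p$, and $\rho_k\ge A\op{\Sigma_0}\sqrt{\log p/(nm_k)}$ for all $k$.
\end{itemize}
The penalties are called \emph{standard} if they exceed these lower limits by at most a constant factor. This is the tuning of \cite{GZH,ZG}.

\begin{definition}\label{def:deg}
The soft degree of vertex $i$ in mode $k$ is
\[
g_k(i)=\sum_{j\ne i}\min\Big\{1,\frac{|\Psi_{k,ij}|}{\lambda_k\op{\Omega_0}}\Big\}.
\]
It is at most the ordinary degree. Set
\begin{gather*}
r^2=\frac{\kappa^2d_+}{np}+\sum_k\frac{\lambda_k^2}{d_k}\sum_ig_k(i),\qquad
\mu_k(i)=1+g_k(i)+\frac{\kappa^2r^2}{\lambda_k^2},\\
M=1\vee\max_k\frac{\|\offd\Psi_k\|_\infty}{\op{\Omega_0}},\qquad
\gamma_0=\frac1{4\sqrt\kappa\,\log(3M)} .
\end{gather*}
\end{definition}
The last term of $\mu_k(i)$ accounts for the error that the other modes pass to mode $k$. For equal dimensions, standard penalties and fixed $L$ and $\kappa$, it is at most a constant times one plus the largest average degree.

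\begin{theorem}[Main result]\label{thm:main}
Assume (A1). With probability at least $1-p^{-2}$,
\begin{equation}\label{eq:main}
\frac{\op{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C\cE
\qquad\text{and}\qquad
\frac{\fn{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C\sqrt p\,r
\end{equation}
in each of the following cases.
\begin{itemize}
\item[(a)] For some $\gamma\in[0,\gamma_0]$,
\[
\cE=\sum_{k=1}^L\lambda_k\Big(\sum_{i=1}^{d_k}\mu_k(i)^{1+\gamma}\Big)^{1/(2+\gamma)}\le\frac c\kappa .
\]
\item[(b)] $\cE=\sqrt{d_+}\,r\le c$.
\end{itemize}
\end{theorem}

\noindent{\bf Summary.} For standard penalties,
\[
pr^2\le\frac{C\kappa^2}n\sum_k(s_k\log p+d_k)\le C\kappa^2\,\frac{s\log p+Lp}{nm_{\min}},\qquad \frac{d_+}p\le\frac L{m_{\min}}.
\]
So case (b) implies \eqref{eq:old}, with $\kappa^2$ in place of $\kappa^4$ in \eqref{eq:oldn}. It also implies the bound of \cite{ZG} on $\fn{\hat\Omega-\Omega_0}/\fn{\Omega_0}$, by \eqref{eq:convert} applied to $\Omega_0$. The main gain is in case (a), as the next statement makes explicit.

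\begin{corollary}[Below the aspect ratio]\label{cor:deg}
Assume (A1) with standard penalties, $\kappa\le\bar\kappa$, and $g_k(i)\le D$ for all $k,i$, where $1\le D\le d_{\max}$. Put
\begin{equation}\label{eq:gain}
\cE_*=\sqrt{\frac{D\,d_{\max}\log p}{nm_{\min}}}\;\Big(\frac D{d_{\max}}\Big)^{\gamma_0/5}.
\end{equation}
If $\cE_*\le c'$, then with probability at least $1-p^{-2}$,
\[
\frac{\op{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C'\cE_*,\qquad
\frac{\fn{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le C'\sqrt{\frac{D\,d_{\max}\log p}n}.
\]
Here $c',C'$ depend only on $L$, $\bar\kappa$, $C_0$ and the tuning constants.
\end{corollary}
For $D$-regular factor graphs, the first factor in \eqref{eq:gain} is the rate \eqref{eq:old} and the second is the improvement.

\noindent{\bf Single sample convergence.} In the two-way model the improvement turns a divergent bound into a vanishing one.

\begin{corollary}[One matrix]\label{cor:one}
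Let $L=2$, $n=1$, $d_2\asymp d_1=d_{\max}=d\to\infty$ and $\kappa\le\bar\kappa$, and use standard penalties. Then $\op{\hat\Omega-\Omega_0}/\op{\Omega_0}\to0$ in probability in each of these cases.
\begin{itemize}
\item[(i)] Both factor graphs have maximum degree at most $\exp\big(\sqrt{\log d/(6\sqrt{\bar\kappa})}\big)$.
\item[(ii)] $M\le\bar M$, and the maximum degree is at most $d^{\bar\gamma/3}$, where $\bar\gamma=1/(4\sqrt{\bar\kappa}\log(3\bar M))$.
\item[(iii)] $M\le\bar M$, and $\max_{k,i}\sum_{j\ne i}(|\Psi_{k,ij}|/\op{\Omega_0})^q=O(1)$ for some $0<q\le\bar\gamma/2$.
\end{itemize}
In (ii) and (iii) the error is $O_P(d^{-\bar\gamma/60}\sqrt{\log d})$. Factor graphs of bounded degree always fall under (ii).
\end{corollary}
Proposition~\ref{prop:low}(iii) shows that an edge count of order $d$ does not by itself allow consistency, for any estimator.

\subsection{Cubic tensors and optimality}
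If the factor graphs grow slowly, as paths and grids do, the aspect ratio drops out altogether.

\begin{theorem}[Polynomial growth]\label{thm:poly}
Fix $L$, $\bar\kappa$ and $b$. Suppose that $\kappa\le\bar\kappa$ and that every ball of radius $j$ in every factor graph has at most $b(1+j)^b$ vertices. Assume (A1), with $\lambda_k\asymp\lambda:=\sqrt{\log p/(nm_{\min})}$ for all $k$. If $\lambda$ is below a sufficiently small constant, then $\op{\hat\Omega-\Omega_0}/\op{\Omega_0}=O(\lambda)$ with probability at least $1-p^{-2}$.
\end{theorem}
For cubic tensors, $d_1\asymp\dots\asymp d_L\asymp d$, these penalties are standard. With connected factor graphs the gain over \eqref{eq:old} is then a factor $\sqrt d$.

We next allow $\Omega_0$ to be nearly singular. Take $s_k\le d_k(d_k-1)$ even. Let $\Sigma_{k,i}\in\R^{m_k\times m_k}$ be the covariance of the slice whose $k$th index equals $i$. Let
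\[
\ell_k=\log\frac{ed_k^2}{s_k+d_k},\qquad
\nu_k\ge\max_i\Big\{\frac{\fn{\Sigma_{k,i}}}{\sqrt{m_k}}\vee\op{\Sigma_{k,i}}\sqrt{\frac{\ell_k}{nm_k}}\Big\}.
\]
When $\ell_k\le nm_k$ one may take $\nu_k=\op{\Sigma_0}$, but much smaller values can qualify.

\begin{theorem}[Ill-conditioned models]\label{thm:ill}
Let $\rho_k=A\nu_k\sqrt{\ell_k/(nm_k)}$, $0<\delta<1$, and
\[
\mathcal F^2=\frac{\op{\Omega_0}^2}{n}\sum_k\nu_k^2(s_k\ell_k+d_k).
\]
If $\mathcal F^2d_+/p\le c\delta$, then with probability at least $1-\delta$,
\[
\frac{\fn{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le\frac{C\mathcal F}{\sqrt\delta},\qquad
\frac{\op{\hat\Omega-\Omega_0}}{\op{\Omega_0}}\le\frac{C\mathcal F}{\sqrt\delta}\sqrt{\frac{d_+}p}.
\]
\end{theorem}

\begin{corollary}[Massless free field]\label{cor:gff}
Fix $L\ge3$ and $n=1$. Let every $\Psi_k$ be the $d\times d$ tridiagonal matrix with diagonal entries $2$ and neighboring entries $-1$. With penalties as in Theorem~\ref{thm:ill} for suitable $\nu_k$, the error $\op{\hat\Omega-\Omega_0}$ is $O_P(d^{-1/2}\log d)$ for $L=3$ and $O_P(d^{1-L/2}\sqrt{\log d})$ for $L\ge4$.
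\end{corollary}
Here $\kappa\asymp d^2$, so \eqref{eq:oldn} fails for every $L\le10$.

\begin{proposition}[Lower bounds]\label{prop:low}
Fix $k$. Consider Gaussian data with $\Omega_0=I+H^{[k]}$, where $H$ is symmetric and $\op H\le1/2$. For every estimator $\widetilde\Omega$, each class below contains an $H$ for which the stated inequality has probability at least $1/2$.
\begin{itemize}
\item[(i)] $H$ has at most $s_k$ nonzero off-diagonal entries, where $s_k\ell_k+d_k\le nm_k$: $\fn{\widetilde\Omega-\Omega_0}^2\ge c(s_k\ell_k+d_k)/n$.
\item[(ii)] The graph of $H$ is a matching, where $\log d_k\le nm_k$: $\fn{\widetilde\Omega-\Omega_0}^2\ge c\,d_k\log d_k/n$, and hence $\op{\widetilde\Omega-\Omega_0}^2\ge c\log d_k/(nm_k)$.
\item[(iii)] The graph of $H$ is contained in a star: $\op{\widetilde\Omega-\Omega_0}^2\ge c\min\{1,d_k/(nm_k)\}$.
\end{itemize}
\end{proposition}
Fix $L$ and $\bar\kappa\ge3$, and maximize over $k$. Part (i) matches the Frobenius rate of Theorem~\ref{thm:ill}. Since $\log p\le L\log d_{\max}$, part (ii) matches Theorem~\ref{thm:poly}, and it matches the Frobenius rate of Corollary~\ref{cor:deg} for bounded $D$. The last two statements include the case of a single square matrix.

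\subsection{Related work}
The closest results are those of \cite{ZG,GZH}. The paper \cite{GZH} also studies support recovery with nonconvex penalties in the manner of \cite{LW}, which uses a different estimator and a lower bound on the nonzero entries. Shi and Mishne \cite{SM} bound the Frobenius error of a Laplacian-constrained estimator under a spectral gap. Kronecker \emph{product} models are analyzed in \cite{Gemini,FORW,HC}. For the ordinary graphical Lasso, Rothman et al.\ \cite{RBLZ} give rates in terms of the square root of the edge count. Ravikumar et al.\ \cite{RWRY} give rates in terms of the maximum degree, under irrepresentability. These correspond formally to $\gamma=0$ and $\gamma=\infty$ in Theorem~\ref{thm:main}(a).

Our argument borrows from analysis. Meyers \cite{Meyers} showed that an elliptic energy estimate improves from exponent $2$ to a slightly larger one. Conjugation by weights goes back to Combes and Thomas \cite{CT}, and its use with a complex exponent to \cite{CRW}. The weights are built by the iteration of Rubio de Francia \cite{RdF}. On the statistical side, soft degrees are the capped-$\ell_1$ sparsity used in \cite{RSZZ}, and penalties at the reduced level $\sqrt{\ell_k}$ follow work on the Lasso such as \cite{BLT}.

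\section{The new weighted bounds}\label{sec:new}
Multiplying the data by $\op{\Omega_0}^{1/2}$ and the penalties by $\op{\Omega_0}$ leaves all relative errors unchanged. From now on we assume
\[
\op{\Omega_0}=1,\qquad\text{so that}\qquad I\preceq\Sigma_0\preceq\kappa I,\qquad\rho_k=\lambda_k .
\]
Put $F_k=\offd\Psi_k$. It is the off-diagonal part of a principal submatrix of $\Omega_0$. Both that submatrix and its diagonal lie between $0$ and $I$, so $\op{F_k}\le1$. Also $\|F_k\|_\infty\le M$. Each row of $F_k$ has Euclidean norm at most one, so $M\le\sqrt D$ if all degrees are at most $D$, with $D\geq 1$.

\begin{definition}
A positive vector $w\in\R^{d_k}$ is \emph{admissible} for mode $k$ if
\[
\diag(w)^{1/2}F_k\diag(w)^{-1/2}=F_k+E+K,
\]
with $E$ symmetric, $K$ antisymmetric, $\op E\le1/(2\kappa)$ and $\op K\le1/\sqrt\kappa$. A number $t\ge1$ is a \emph{level} for mode $k$ if every nonempty set $T$ of at most $\lceil t\rceil$ vertices has an admissible $w$ with
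\[
w_i\ge1\text{ for }i\in T,\qquad\sum_iw_i\mu_k(i)\le2t^2 .
\]
\end{definition}

\begin{lemma}[Interpolation]\label{lem:interp}
Let $u$ be a positive vector with $\sum_i|F_{k,ij}|u_i\le4Mu_j$ for all $j$. Then $(u_i^\alpha)_i$ is admissible for every $\alpha\in[0,\gamma_0]$.
\end{lemma}

\begin{lemma}[Degree moments are levels]\label{lem:level}
For $\gamma\in[0,\gamma_0]$, the number $t=(\sum_i\mu_k(i)^{1+\gamma})^{1/(2+\gamma)}$ is a level for mode $k$.
\end{lemma}

\begin{lemma}[Weighted curvature]\label{lem:curv}
Let $\Delta\in\K$ be decomposed as in Lemma~\ref{lem:proj}, with $\op\Delta\le1/(2\kappa)$. Put $G=\Sigma_0-(\Omega_0+\Delta)^{-1}$. If $w$ is admissible for mode $k$, then
\[
\sum_{i,j}w_i\Delta_{k,ij}G^{(k)}_{ij}\ \ge\ \frac1{12}\sum_{i,j}w_i\Delta_{k,ij}^2-2\kappa^2\,\frac{\fn\Delta^2}p\sum_iw_i .
\]
\end{lemma}

\begin{lemma}[Concentration]\label{lem:conc}
Under (A1) there is an event $\mathcal A$ of probability at least $1-p^{-2}$ on which
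\[
\|W^{(k)}\|_{\max}\le\lambda_k/2\quad\text{for all }k,\qquad\fn{\Pi W}\le C\kappa\sqrt{d_+/n}.
\]
\end{lemma}
The last inequality removes the factor $1+\sqrt{d_{\max}/m_{\min}}$ from the diagonal bound in \cite[Lemma 2.2]{ZG}.

\noindent{\bf Proof idea.} We test the optimality conditions of one mode against the error, with its rows reweighted. By Lemma~\ref{lem:curv}, curvature survives if the weight is admissible for the \emph{true} factor. Nothing is required of the estimated graph, and the other modes enter only through their mean square error. Lemma~\ref{lem:level} supplies a cheap weight for every small set of rows. The weighted inequalities are deterministic, so we may take this set to be the rows with the largest errors.

\section{Proof of Lemmas \ref{lem:interp}--\ref{lem:conc}}\label{sec:lemmas}
\subsection{Proof of Lemma \ref{lem:interp}}
Write $F=F_k$, $U=\diag(u)$ and $\Phi(z)=U^{z/2}FU^{-z/2}$ for $z\in\mathbb C$. This function is entire and satisfies $\Phi(-z)=\Phi(z)^T$. Its norm depends only on $\operatorname{Re}z$, because imaginary powers of $U$ are unitary. We have $\op{\Phi(0)}\le1$. For unit vectors $x,y$,
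\[
|x^T\Phi(1)y|\le\Big(\sum_{i,j}|F_{ij}|x_i^2\Big)^{1/2}\Big(\sum_{i,j}|F_{ij}|\frac{u_i}{u_j}y_j^2\Big)^{1/2}\le\sqrt M\sqrt{4M}=2M.
\]
Hadamard's three lines theorem gives $\op{\Phi(z)}\le(2M)^{|\operatorname{Re}z|}$ for $|\operatorname{Re}z|\le1$. Put $\Lambda=\log(3M)>1$. Then $\op{\Phi(z)}\le e$ on the disc $|z|\le1/\Lambda$. By Cauchy's estimate, the Taylor coefficients of $\Phi$ at zero satisfy $\op{\Phi_j}\le e\Lambda^j$. They are real, symmetric for even $j$ and antisymmetric for odd $j$.

Let $E$ and $K$ be the sums of $\alpha^j\Phi_j$ over even $j\ge2$ and over odd $j$, so that $\Phi(\alpha)=F+E+K$. Since $\theta=\alpha\Lambda\le1/(4\sqrt\kappa)\le 1/4$,
\[
\op E\le\frac{e\theta^2}{1-\theta^2}\le\frac e{15\kappa}<\frac1{2\kappa},\qquad
\op K\le\frac{e\theta}{1-\theta^2}\le\frac{4e}{15\sqrt\kappa}<\frac1{\sqrt\kappa}.
\]
Thus $(u_i^\alpha)_i$ is admissible. \qed

\subsection{Proof of Lemma \ref{lem:level}}
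Clearly $t\ge1$. Let $1\le|T|\le\lceil t\rceil\le2t$. The symmetric matrix $P=(|F_{k,ij}|/M)$ has row and column sums at most one. Define
\[
f=\mathbf 1_T+\frac{|T|}{d_k}\mathbf 1,\qquad u=\sum_{j\ge0}2^{-j}P^jf .
\]
Entrywise, $u\ge f>0$ and $Pu=2(u-f)\le2u$. Also $\sum_iu_i\le2\sum_if_i=4|T|\le8t$. Take $\alpha=\gamma/(1+\gamma)\le\gamma_0\le1/4$. By Lemma~\ref{lem:interp}, $w_i=u_i^\alpha$ defines an admissible vector, and $w_i\ge1$ on $T$. H\"older's inequality gives
\[
\sum_iw_i\mu_k(i)\le\Big(\sum_iu_i\Big)^\alpha\Big(\sum_i\mu_k(i)^{1+\gamma}\Big)^{1/(1+\gamma)}
\le(8t)^{\alpha}\,t^{(2+\gamma)/(1+\gamma)}=8^\alpha t^2,
\]
and $8^\alpha\le2$. \qed

\subsection{Proof of Lemma \ref{lem:curv}}
Let $\Gamma=(\Omega_0+\Delta)^{-1}$. Then $\frac23I\preceq\Gamma\preceq2\kappa I$ and $G=\Gamma\Delta\Sigma_0$. Define
\[
V=(\diag(w)^{1/2})^{[k]},\quad N=V^{-1}\Sigma_0V,\quad X=\Gamma^{1/2}\Delta_k^{[k]}V,\quad Y=\Gamma^{1/2}(\Delta-\Delta_k^{[k]})V .
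\]
Since $G$ is symmetric and $GV=\Gamma\Delta VN$,
\begin{equation}\label{eq:test}
m_k\sum_{i,j}w_i\Delta_{k,ij}G^{(k)}_{ij}=\tr(V\Delta_k^{[k]}GV)=\tr(X^TXN)+\tr(X^TYN).
\end{equation}
By admissibility, $N^{-1}=J-K^{[k]}$, where $J=\Omega_0+E^{[k]}$ satisfies $\frac1{2\kappa}I\preceq J\preceq\frac32I$. The symmetric part of $N$ is $N_s=N^TJN$, and
\[
N_s^{-1}=(J-K^{[k]})J^{-1}(J+K^{[k]})=J+(K^{[k]})^TJ^{-1}K^{[k]}\preceq\tfrac72I .
\]
The first term on the right of \eqref{eq:test} is therefore
\[
a:=\tr(XN_sX^T)=\fn{J^{1/2}NX^T}^2\ge\tfrac27\fn X^2 .
\]
The second satisfies
\[
|\tr(X^TYN)|=|\tr(J^{1/2}NX^T\,YJ^{-1/2})|\le\sqrt{2\kappa a}\,\fn Y\le a/2+\kappa\fn Y^2 .
\]
So \eqref{eq:test} is at least $\frac17\fn X^2-\kappa\fn Y^2$. By symmetry of $\Delta_k$, we have $\fn X^2\ge\frac23m_k\sum_{i,j}w_i\Delta_{k,ij}^2$. The matrix $\Delta-\Delta_k^{[k]}$ acts as the identity on mode $k$, while $V$ acts only on mode $k$. Hence
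\[
\fn Y^2\le2\kappa\,\frac{\sum_iw_i}{d_k}\fn{\Delta-\Delta_k^{[k]}}^2\le2\kappa\,\frac{\sum_iw_i}{d_k}\fn\Delta^2,
\]
where the last step uses orthogonality. Divide by $m_k$ and use $2/21\ge1/12$. \qed

\subsection{Proof of Lemma \ref{lem:conc}}
Apply the Hanson--Wright inequality \cite[Theorem 1.1]{RV} to the $np$ independent coordinates underlying the sample. For every fixed $H\in\R^{p\times p}$ and $x>0$, with $B=\Sigma_0^{1/2}H\Sigma_0^{1/2}$, it gives
\begin{equation}\label{eq:HW}
\PP\Big(|\ip{W,H}|>C_1\big(\fn B\sqrt{x/n}+\op B\,x/n\big)\Big)\le2e^{-x}.
\end{equation}
Here $\fn B\le\kappa\fn H$ and $\op B\le\kappa\op H$. Take $H=(e_ie_j^T)^{[k]}/m_k$ and $x=6\log p$. There are $\sum_kd_k^2\le p^2$ such matrices, and $nm_k\ge\log p$. So, outside an event of probability $2p^{-4}$,
\[
\|W^{(k)}\|_{\max}\le C\kappa\sqrt{\log p/(nm_k)}\le\lambda_k/2\qquad\text{for all }k.
\]
All modes but at most one have $m_k\ge\sqrt p$, and $L\le\log_2p$. Lemma~\ref{lem:proj} then gives
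\begin{equation}\label{eq:Piop}
\op{\Pi W}\le C\kappa\big(1+p^{-1/4}\log_2p\,\sqrt{\log p}\big)\le C\kappa .
\end{equation}
Equip $\mathcal D$, whose dimension is at most $d_+$, with the norm $\|H\|_*=\fn H\vee\sqrt{d_+/n}\,\op H$. Its unit ball has a $1/2$-net, in the same norm, with at most $5^{d_+}$ points. Apply \eqref{eq:HW} to these points with $x=6d_+$. Outside an event of probability $2e^{-4d_+}\le2p^{-4}$,
\[
\ip{W,H}\le C\kappa\sqrt{d_+/n}\,\|H\|_*\qquad\text{for all }H\in\mathcal D .
\]
Choose $H=\Pi W$ and put $\eta=\kappa\sqrt{d_+/n}$. By \eqref{eq:Piop}, $\fn{\Pi W}^2\le C\eta\,(\fn{\Pi W}\vee C\eta)$, so $\fn{\Pi W}\le C\eta$. The total failure probability is at most $4p^{-4}\le p^{-2}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}
\subsection{Preliminary results}
This subsection is deterministic and holds for arbitrary positive penalties. Lemma~\ref{lem:curv} presupposes a small operator norm error, which we secure by continuation from the population problem. For $0\le\tau\le1$ let
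\[
Q_\tau(\Omega)=(1-\tau)\big(-\log\det\Omega+\ip{\Sigma_0,\Omega}\big)+\tau Q(\Omega).
\]

\begin{lemma}[Continuation]\label{lem:path}
For $\tau<1$, the function $Q_\tau$ has a unique positive definite minimizer $\Omega_\tau\in\K$. Let $\beta>0$, and suppose that for every $\tau\in(0,1)$,
\[
\op{\Omega_\tau-\Omega_0}\le\beta\quad\text{implies}\quad\op{\Omega_\tau-\Omega_0}\le\beta/2 .
\]
Then the second inequality holds for all $\tau<1$, the estimator $\hat\Omega$ exists uniquely, and $\Omega_\tau\to\hat\Omega$ as $\tau\uparrow1$.
\end{lemma}
\begin{proof}
For $\tau\le\tau_1<1$ we have $Q_\tau(\Omega)\ge-\log\det\Omega+(1-\tau_1)\tr\Omega$, and $Q_\tau(\Omega_0)$ is bounded in $\tau$. The minimization can therefore be restricted to one compact set of positive definite matrices. Strict convexity gives uniqueness. Joint continuity in $(\tau,\Omega)$ then makes $\Omega_\tau$ continuous on $[0,1)$. At $\tau=0$ the minimizer is the true $\Omega_0$, and the error cannot cross $(\beta/2,\beta]$, so it stays at most $\beta/2$.

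The path is thus bounded. Since $-\log\det\Omega_\tau\le Q_\tau(\Omega_\tau)\le Q_\tau(\Omega_0)$, its limit points as $\tau\uparrow1$ are positive definite. Each of them minimizes the strictly convex function $Q$.
\end{proof}

Fix $\tau\in(0,1)$. Decompose $\Delta=\Omega_\tau-\Omega_0$ as in Lemma~\ref{lem:proj}, and put $G=\Sigma_0-\Omega_\tau^{-1}$. Optimality under perturbations of the $k$th factor reads
\begin{equation}\label{eq:kkt}
G^{(k)}=-\tau\,(W^{(k)}+\lambda_kZ_k).
\end{equation}
Here $Z_k$ is symmetric with zero diagonal, and for $i\ne j$ the entry $Z_{k,ij}$ is a subgradient of $|\cdot|$ at $\Psi_{k,ij}+\Delta_{k,ij}$. Define
\[
\xi_{k,ij}=(|W^{(k)}_{ij}|-\lambda_k/2)_+,\qquad
R^2=\fn{\Pi W}^2+\sum_km_k\Big(\lambda_k^2\sum_ig_k(i)+\sum_{i\ne j}\xi_{k,ij}^2\Big).
\]

\begin{lemma}[Deterministic bounds]\label{lem:det}
For $i\ne j$ and $0<\varepsilon\le1$,
\begin{equation}\label{eq:entry}
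G^{(k)}_{ij}\Delta_{k,ij}\le\varepsilon\Delta_{k,ij}^2-\frac{\tau\lambda_k}2|\Delta_{k,ij}|
+\frac{2\tau}\varepsilon\Big(\xi_{k,ij}^2+\lambda_k^2\min\Big\{1,\frac{|\Psi_{k,ij}|}{\lambda_k}\Big\}\Big).
\end{equation}
If $\op\Delta\le1$, then
\begin{equation}\label{eq:energy}
\fn\Delta^2\le32\,\tau R^2 .
\end{equation}
\end{lemma}
\begin{proof}
Drop the indices, and write $x=\Delta_{k,ij}$ and $\psi=\Psi_{k,ij}$. The subgradient inequality gives
\[
Zx\ge|\psi+x|-|\psi|\ge|x|-2\min(|x|,|\psi|).
\]
By \eqref{eq:kkt}, the left side of \eqref{eq:entry} is at most $\tau\{-\lambda|x|/2+\xi|x|+2\lambda\min(|x|,|\psi|)\}$. Now \eqref{eq:entry} follows from
\[
\xi|x|\le\frac\varepsilon2x^2+\frac{\xi^2}{2\varepsilon},\qquad
2\lambda\min(|x|,|\psi|)\le\frac\varepsilon2x^2+\min\Big\{\frac{2\lambda^2}\varepsilon,\,2\lambda|\psi|\Big\}.
\]
For the diagonal, \eqref{eq:kkt} gives
\[
\ip{G,\diag\Delta}=-\tau\ip{\Pi W,\diag\Delta}\le\tfrac14\fn{\diag\Delta}^2+\tau\fn{\Pi W}^2.
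\]
Add \eqref{eq:entry} with $\varepsilon=1/4$, multiplied by $m_k$ and summed over $k$ and $i\ne j$. This yields $\ip{G,\Delta}\le\frac14\fn\Delta^2+8\tau R^2$. If $\op\Delta\le1$, then $\Omega_\tau^{-1}\succeq I/2$, so $\ip{G,\Delta}=\tr(\Delta\Omega_\tau^{-1}\Delta\Sigma_0)\ge\frac12\fn\Delta^2$. This proves \eqref{eq:energy}.
\end{proof}

\begin{proposition}\label{prop:global}
If $R\sqrt{d_+/p}\le1/12$, then $\fn{\hat\Omega-\Omega_0}\le6R$ and $\op{\hat\Omega-\Omega_0}\le6R\sqrt{d_+/p}$.
\end{proposition}
\begin{proof}
If $\op\Delta\le1$, then \eqref{eq:energy} and \eqref{eq:convert} give $\fn\Delta\le6R$ and $\op\Delta\le6R\sqrt{d_+/p}\le1/2$. Apply Lemma~\ref{lem:path} with $\beta=1$ and let $\tau\uparrow1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
On the event $\mathcal A$ all $\xi_{k,ij}$ vanish and $R^2\le Cpr^2$. Case (b) follows from Proposition~\ref{prop:global}. Case (a) follows from Lemma~\ref{lem:level} and the next proposition.

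\begin{proposition}\label{prop:local}
Assume (A1). Let $t_k$ be a level for mode $k$, and suppose $\cE=\sum_k\lambda_kt_k\le c/\kappa$. Then \eqref{eq:main} holds on $\mathcal A$.
\end{proposition}
\begin{proof}
Fix $\tau\in(0,1)$ with $\op\Delta\le1/(2\kappa)$. By \eqref{eq:energy},
\begin{equation}\label{eq:rms}
\fn\Delta^2/p\le C\tau r^2 .
\end{equation}

\emph{Step 1: a weighted inequality.} Fix a mode $k$ and an admissible $w$. On the diagonal, \eqref{eq:kkt} and $|W^{(k)}_{ii}|\le\lambda_k/2$ give
\[
G^{(k)}_{ii}\Delta_{k,ii}\le\frac{\tau\lambda_k}2|\Delta_{k,ii}|\le\frac1{24}\Delta_{k,ii}^2-\frac{\tau\lambda_k}2|\Delta_{k,ii}|+6\tau\lambda_k^2 .
\]
Off the diagonal use \eqref{eq:entry} with $\varepsilon=1/24$. Multiply by $w_i$, sum over $i,j$, and compare with Lemma~\ref{lem:curv}. By \eqref{eq:rms},
\begin{align}
\frac1{24}\sum_{i,j}w_i\Delta_{k,ij}^2+\frac{\tau\lambda_k}2\sum_{i,j}w_i|\Delta_{k,ij}|
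&\le\tau\sum_iw_i\big(6\lambda_k^2+48\lambda_k^2g_k(i)+C\kappa^2r^2\big)\notag\\
&\le C\tau\lambda_k^2\sum_iw_i\mu_k(i).\label{eq:weighted}
\end{align}

\emph{Step 2: the worst rows.} Let $T$ index the $\min(\lceil t_k\rceil,d_k)$ rows of $\Delta_k$ with the largest $\ell_1$ norms. Use \eqref{eq:weighted} with the weight that the definition of a level provides for $T$. Then
\[
\sum_{i\in T}\sum_j\Delta_{k,ij}^2\le C\lambda_k^2t_k^2,\qquad
\sum_{i\in T}\sum_j|\Delta_{k,ij}|\le C\lambda_kt_k^2 .
\]
If $T^c$ is nonempty, then $|T|\ge t_k$, and the second bound shows that every row outside $T$ has $\ell_1$ norm at most $C\lambda_kt_k$. The symmetric block of $\Delta_k$ on $T^c\times T^c$ therefore has operator norm at most $C\lambda_kt_k$. By the first bound and symmetry, the remaining entries have Frobenius norm at most $C\lambda_kt_k$. Hence $\op{\Delta_k}\le C\lambda_kt_k$.

\emph{Step 3: continuation.} Summing over $k$ gives $\op\Delta\le C\cE\le1/(4\kappa)$, provided $c$ is small. By Lemma~\ref{lem:path} with $\beta=1/(2\kappa)$, this bound and \eqref{eq:rms} hold for every $\tau\in(0,1)$. Letting $\tau\uparrow1$ gives \eqref{eq:main}.
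\end{proof}

\section{Proof of the remaining results in Section \ref{sec:theory}}\label{sec:rest}
\subsection{Proof of Corollaries \ref{cor:deg} and \ref{cor:one}}
Write $d=d_{\max}$, $\gamma=\gamma_0\le1/4$ and $\lambda^2=\log p/(nm_{\min})$. Implied constants may depend on $L$ and $\bar\kappa$. Standard penalties have $\lambda_k\asymp\lambda\sqrt{d_k/d}$. Hence $r^2\lesssim D\lambda^2$ and $\mu_k(i)\lesssim Dd/d_k$. The $k$th term in Theorem~\ref{thm:main}(a) is at most a constant times
\[
\lambda\,(dD^{1+\gamma})^{\frac1{2+\gamma}}\Big(\frac{d_k}d\Big)^{\frac12-\frac\gamma{2+\gamma}}
\le\lambda\sqrt{dD}\,\Big(\frac Dd\Big)^{\frac\gamma{4+2\gamma}}\le\cE_* .
\]
This proves Corollary~\ref{cor:deg}.

In Corollary~\ref{cor:one}, (A1) holds for large $d$, and $\cE_*\asymp\sqrt{D\log d}\,(D/d)^{\gamma_0/5}$.

For (i), let $D$ be the stated upper limit, so that $\log d=6\sqrt{\bar\kappa}\log^2D$. From $M\le\sqrt D$ we get $\gamma_0/5\ge(1-o(1))/(10\sqrt{\bar\kappa}\log D)$. Thus $(D/d)^{\gamma_0/5}\le D^{-3/5+o(1)}$, and $\cE_*\le D^{-1/10+o(1)}\to0$.

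For (ii), take $D=d^{\bar\gamma/3}\le d^{1/12}$. Since $\gamma_0\ge\bar\gamma$, the exponent of $d$ in $\cE_*$ is at most $\bar\gamma/6-11\bar\gamma/60=-\bar\gamma/60$. Bounded degree implies bounded $M$, so it is a special case.

For (iii), the inequality $\min(1,x)\le x^q$ gives $g_k(i)\lesssim\lambda_k^{-q}\lesssim d^{\bar\gamma/4}$. The choice of $D$ from (ii) therefore applies for large $d$. \qed

\subsection{Proof of Theorem \ref{thm:poly}}
Let $\dist$ be the distance in the $k$th factor graph, with $e^{-\infty}=0$. We claim that
\[
t_k=\max_j\sum_ie^{-\gamma_0\dist(i,j)}\mu_k(i)\ge1
\]
is a level. Given a nonempty $T$ with $|T|\le\lceil t_k\rceil<2t_k$, put $u_i=e^{-\min\{\dist(i,T),h\}}$ for some $h>0$. Values of $u$ at adjacent vertices differ by a factor at most $e<4$. By Lemma~\ref{lem:interp}, $w_i=u_i^{\gamma_0}$ is admissible. It equals one on $T$, and for large $h$,
\[
\sum_iw_i\mu_k(i)\le|T|\,t_k+e^{-\gamma_0h}\sum_i\mu_k(i)\le2t_k^2 .
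\]
This proves the claim. Under the hypotheses the degrees are bounded, and hence so are $M$, $1/\gamma_0$, $r/\lambda_k$ and $\mu_k(i)$. Thus $t_k\lesssim\sum_{j\ge0}(1+j)^be^{-\gamma_0j}=O(1)$, and Proposition~\ref{prop:local} applies. \qed

\subsection{Proof of Theorem \ref{thm:ill} and Corollary \ref{cor:gff}}
Fix $k$, and let $U_i\in\R^{p\times m_k}$ be the coordinate embedding of slice $i$. Then $(e_ie_j^T)^{[k]}=U_iU_j^T$ and $\Sigma_{k,i}=U_i^T\Sigma_0U_i$. The matrix $B=\Sigma_0^{1/2}U_iU_j^T\Sigma_0^{1/2}/m_k$ satisfies
\[
m_k^2\fn B^2=\tr(\Sigma_{k,i}\Sigma_{k,j})\le m_k\nu_k^2,\qquad
m_k\op B\le\sqrt{\op{\Sigma_{k,i}}\op{\Sigma_{k,j}}}\le\nu_k\sqrt{nm_k/\ell_k}.
\]
With $\sigma_k=\nu_k/\sqrt{nm_k}$, inequality \eqref{eq:HW} gives
\[
\PP\big(|W^{(k)}_{ij}|>C_1\sigma_k(\sqrt x+x/\sqrt{\ell_k})\big)\le2e^{-x}.
\]
As $\ell_k\ge1$, it follows that $\E(W^{(k)}_{ii})^2\le C\sigma_k^2$. For $x=\ell_k+y$ with $y\ge0$, we have $\sqrt x+x/\sqrt{\ell_k}\le2\sqrt{\ell_k}+2y$. If $A\ge4C_1$, then $\PP(\xi_{k,ij}>2C_1\sigma_ky)\le2e^{-\ell_k-y}$. Integrating,
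\[
\E\sum_{i\ne j}\xi_{k,ij}^2\le C\sigma_k^2d_k^2e^{-\ell_k}\le C\sigma_k^2(s_k+d_k).
\]
Together with Lemma~\ref{lem:proj} and $\sum_ig_k(i)\le s_k$, this yields $\E R^2\le C\mathcal F^2$. Markov's inequality and Proposition~\ref{prop:global} prove the theorem.

In the corollary, $\Omega_0$ is the Dirichlet Laplacian of a box in $\mathbb Z^L$, and $\op{\Omega_0}\le4L$. Its inverse is entrywise nonnegative and dominated by the Green function of $\mathbb Z^L$. So $0\le\Sigma_0(x,y)\lesssim(1+|x-y|)^{2-L}$ by \cite[Theorem 4.3.1]{LL}. Summing over a slice, which has dimension $L-1$, gives
\[
\fn{\Sigma_{k,i}}^2/m_k\lesssim\sum_{j=1}^dj^{2-L},\qquad\op{\Sigma_{k,i}}\le\|\Sigma_{k,i}\|_\infty\lesssim d .
\]
Here $m_k=d^{L-1}$, $s_k=2(d-1)$ and $\ell_k\asymp\log d$. We may therefore take $\nu_k\asymp\sqrt{\log d}$ for $L=3$ and $\nu_k\asymp1$ for $L\ge4$. Then $\mathcal F^2d_+/p\asymp\nu_k^2d^{2-L}\log d\to0$, and the theorem gives the stated rates. \qed

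\subsection{Proof of Proposition \ref{prop:low}}
We use Fano's method in the following form \cite[Theorem 2.5]{Tsy}. Suppose that a null parameter and $N\ge2$ alternatives are mutually $2\eta$-separated. Suppose also that each alternative has Kullback--Leibler divergence at most $c_0\log N$ from the null, for a small absolute $c_0$. Then every estimator errs by at least $\eta$, with probability at least $1/2$, at one of these parameters.

Let $\mathcal H$ be a set of at least $2\vee e^{ch}$ symmetric $d_k\times d_k$ matrices with unit Frobenius norm and mutual Frobenius distances at least $1/2$. Take the null $I$ and the alternatives $I+\varepsilon H^{[k]}$, $H\in\mathcal H$, where $\varepsilon^2=c_1h/(nm_k)$. If $\varepsilon\op H\le1/2$, each divergence is at most $Cnm_k\varepsilon^2=Cc_1h$. The Frobenius separation is at least $\varepsilon\sqrt{m_k}/2$. For small $c_1$, the squared Frobenius error is therefore at least $ch/n$.

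We also use the Varshamov--Gilbert bounds \cite[Lemmas 4.7 and 4.10]{Massart}. For $1\le q\le m$, they give at least $2\vee\exp(cq\log(em/q))$ unit vectors in $\R^m$ that are $q$-sparse and at mutual distance at least $1/2$.

(i) Placing such vectors on the diagonal, with $q=m=d_k$, gives $h=d_k$. If $s_k\ge2$, place them symmetrically off the diagonal and divide by $\sqrt2$, with $q=s_k/2$ and $m=\binom{d_k}2$. This gives $h=s_k\ell_k$, because $m/q\ge d_k^2/(s_k+d_k)$. In both cases $\varepsilon\op H\le\sqrt{c_1}$. Use the larger value of $h$.

(ii) Let $q=\lfloor d_k/2\rfloor$ and $j=\lceil q/2\rceil$. At most $q!/j!$ permutations of $q$ points agree with a given one in $j$ or more places. Greedy selection gives $j!$ permutations that differ pairwise in at least $q/2$ places. Let $\mathcal H$ consist of the adjacency matrices of the corresponding bipartite matchings, multiplied by $\pm(2q)^{-1/2}$. Their mutual distances are at least one. We may take $h=d_k\log d_k$, and then $\varepsilon^2\op H^2\le2c_1$. The operator norm statement follows from $\op\cdot^2\ge\fn\cdot^2/p$.

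(iii) Take $H=(e_1x^T+xe_1^T)/\sqrt2$, where $x\perp e_1$ runs through the packing with $q=m=d_k-1$. Put $h=\min(d_k,nm_k)$. The parameters are then separated by at least $\varepsilon/(2\sqrt2)$ in operator norm, and Fano's method applies in that norm. \qed

\section{Conclusion}
The aspect ratio does not limit the operator norm accuracy of the TeraLasso. A weighted use of the optimality conditions improves the known rate by a power of the dimension, and it shows that the Bigraphical Lasso is consistent from one square matrix. Our rates are minimax in the cases identified after Proposition~\ref{prop:low}. We do not claim that the exponent $\gamma_0$ or the degree ranges in Corollary~\ref{cor:one} are optimal.

\begin{thebibliography}{99}\small
\bibitem{BLT} P. Bellec, G. Lecu\'e and A. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46, 2018.
\bibitem{CRW} R. Coifman, R. Rochberg and G. Weiss. Factorization theorems for Hardy spaces in several variables. \emph{Ann. of Math.} 103, 1976.
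\bibitem{CT} J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. \emph{Comm. Math. Phys.} 34, 1973.
\bibitem{FORW} C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. \emph{Ann. Statist.} 54, 2026.
\bibitem{GZH} K. Greenewald, S. Zhou and A. Hero. Tensor graphical lasso (TeraLasso). \emph{J. R. Stat. Soc. B} 81, 2019.
\bibitem{HC} H. He and G. Cheng. Tensor-normal maximum likelihood estimation at the operator-norm sample threshold. arXiv:2608.10488, 2026.
\bibitem{KLLZ} A. Kalaitzis, J. Lafferty, N. Lawrence and S. Zhou. The Bigraphical Lasso. \emph{ICML}, 2013.
\bibitem{LL} G. Lawler and V. Limic. \emph{Random Walk: A Modern Introduction}. Cambridge University Press, 2010.
\bibitem{LW} P.-L. Loh and M. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.} 45, 2017.
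\bibitem{Massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{Meyers} N. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.
\bibitem{RWRY} P. Ravikumar, M. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.} 5, 2011.
\bibitem{RSZZ} Z. Ren, T. Sun, C.-H. Zhang and H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. \emph{Ann. Statist.} 43, 2015.
\bibitem{RBLZ} A. Rothman, P. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. \emph{Electron. J. Stat.} 2, 2008.
\bibitem{RdF} J. L. Rubio de Francia. Factorization theory and $A_p$ weights. \emph{Amer. J. Math.} 106, 1984.
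\bibitem{RV} M. Rudelson and R. Vershynin. Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.} 18, 2013.
\bibitem{SM} C. Shi and G. Mishne. Learning Cartesian product graphs with Laplacian constraints. \emph{AISTATS}, 2024.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Gemini} S. Zhou. Gemini: graph estimation with matrix variate normal instances. \emph{Ann. Statist.} 42, 2014.
\bibitem{ZG} S. Zhou and K. Greenewald. Finite sample rates of convergence for the Bigraphical and Tensor graphical Lasso estimators. arXiv:2304.00441.
\end{thebibliography}
\end{document}
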